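# Under SETH, Approximating Formal Feature Attribution Is as Hard as Enumerating All Explanations, Even for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Formal feature attribution (FFA) scores a feature by the fraction of abductive explanations that contain it. Anytime algorithms estimate FFA from a partial enumeration, in the hope of becoming accurate long before all $N$ abductive and contrastive explanations have been listed. This paper asks whether any algorithm can guarantee such a saving. First, under the randomized Strong Exponential Time Hypothesis (SETH), the answer is negative even for linear classifiers with arbitrary integer weights. For fixed $\varepsilon,\delta>0$, mean error $1/2-\varepsilon$ cannot be reached in time $N^{1-\delta}$ times a polynomial in the input size. Error $1/2$ is trivial, and exact FFA takes time $N$ times a polynomial. Second, without any assumption, such a saving is equivalent to the same saving for every backtracking search. Third, approximation is as hard as enumeration in two further settings. It is so for decision trees, under the randomized Exponential Time Hypothesis and up to a constant factor in the exponent. It is so unconditionally for algorithms that use only a yes/no explanation oracle, up to a factor polynomial in the number of features. Finally, we locate the source of hardness for linear classifiers. With $p$ significant bits per weight, exact FFA takes time $\min(N,2^p)$ times a polynomial, and under SETH the exponent is optimal. With polynomially related weights and a randomly perturbed threshold, FFA can be approximated in polynomial time with high probability.

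## 1 Introduction

A user who is shown the prediction of a machine learning model often wants to know how much each feature mattered. Formal explainability answers questions of this kind by reasoning about the model. An *abductive explanation* (AXp) is a minimal set of features whose values force the prediction (Shih, Choi, and Darwiche 2018; Ignatiev, Narodytska, and Marques-Silva 2019). A *contrastive explanation* (CXp) is a minimal set of features that can be altered so as to change it (Ignatiev et al. 2020). *Formal feature attribution* (FFA) gives each feature the proportion of AXp's in which it occurs (Yu, Ignatiev, and Stuckey 2023).

The number $N$ of AXp's and CXp's can be exponential. Yu, Farr, Ignatiev, and Stuckey (2023) proved that exact FFA is #P-hard even when the CXp's are given. They proposed an anytime enumerator that switches from CXp's to AXp's, and in their experiments its estimates become good early in the run. They give no error bound for an interrupted run.

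This raises the question of whether a good estimate can *always* be had well before enumeration would finish. Hardness results stated in terms of the input size do not settle it. For example, it is NP-hard to count maximal independent sets approximately (Goldberg, Gysel, and Lapinskas 2016), but this is compatible with an algorithm running in time $N^{0.01}$. Approximate counting can also beat enumeration when both are measured against worst-case bounds on the number of solutions (Clinch et al. 2026).

In this paper, we answer the question in three settings. The lower bounds are worst-case bounds for randomized algorithms, which need not stop or certify their estimates. They hold for mean error $1/2-\varepsilon$, for any fixed $\varepsilon>0$. The table omits factors polynomial in the input size (in the last row, in the number of features).

| Setting | Exact FFA | Impossible for error $1/2-\varepsilon$ | Assumption |
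|---|---|---|---|
| Linear classifier, $p$ significant bits per weight | $\min(N,2^p)$ | $\max(N,2^p)^{1-\delta}$, any $\delta>0$ | randomized SETH |
| Decision tree, CXp's given | $N^{O(\sqrt{\log N/\log\log N})}$ | $N^{o(\sqrt{\log N/\log\log N})}$ | randomized ETH |
| Yes/no oracle | $N$ calls | $N^{1-\delta}$ calls, any $\delta>0$ | none |

The first row is the main result. Linear classifiers are among the easiest models to explain, since their AXp's can be listed with polynomial delay (Marques-Silva et al. 2020). We show that these AXp's can nevertheless reproduce the search tree of any backtracking program, with only polynomial overhead. It follows that anytime FFA for linear classifiers is equivalent to a generic speed-up of backtracking.

The hard classifiers have weights with many significant bits, and the first row shows that this is necessary. We also prove that a random threshold removes the hardness when the weights are polynomially related.

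Several ingredients have earlier sources.

- Karloff and Ruzzo (1989) showed that the greedy algorithm for a superincreasing knapsack can evaluate a circuit. We add branching, a bound on the number of explanations, and a bound on precision.
- Making one solution dominate a count is a standard device (Jerrum, Valiant, and Vazirani 1986).
- A SETH bound in terms of precision alone is known for Subset Sum (Abboud et al. 2019).
- The second row extends to approximate FFA the lower bound of Kobayashi, Kurita, and Wasa (2026) for exact dualization. Its upper bound is due to Elbassioni, Gajjala, and Ray (2026).

## 2 Preliminaries

Logarithms are to base two, and $|I|$ is the length of the input.

### 2.1 Formal Explainability

A classifier $\kappa$ has features $\mathcal F=\{1,\dots,m\}$. An *explanation problem* consists of a non-constant $\kappa$ and a point $\mathbf v$. A set $\mathcal X\subseteq\mathcal F$ is *sufficient* if every point that agrees with $\mathbf v$ on $\mathcal X$ receives the class $\kappa(\mathbf v)$.

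The AXp's are the minimal sufficient sets. The CXp's are the complements of the maximal insufficient sets. We write $\mathbb A$ and $\mathbb C$ for the two families, and $N=|\mathbb A|+|\mathbb C|$. Each family consists of the minimal hitting sets of the other (Ignatiev et al. 2020).

### 2.2 Formal Feature Attribution

The attribution of feature $i$ is

$$\mathrm{ffa}(i)=\frac{|\{\mathcal X\in\mathbb A: i\in\mathcal X\}|}{|\mathbb A|}.$$

Up to normalization, this is the index of Holler and Packel (1983); see also Biradar et al. (2023). The *error* of an estimate $a$ is $\frac1m\sum_i|a_i-\mathrm{ffa}(i)|$. The constant estimate $1/2$ has error at most $1/2$.

An anytime algorithm holds a current estimate at every step. It *reaches error $\varepsilon$ in time $\tau$* if, for each $t\ge\tau$, its estimate after $t$ steps has error at most $\varepsilon$ with probability at least $2/3$.

### 2.3 Linear Classifiers

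A *linear problem* has Boolean features, non-negative integer weights $w_i$, and a threshold $0<\theta\le\sum_iw_i$, all written in binary. The class is 1 if $\sum_iw_ix_i\ge\theta$, and $\mathbf v$ is the all-ones point. Thus $\mathcal X$ is sufficient exactly when $w(\mathcal X):=\sum_{i\in\mathcal X}w_i\ge\theta$. Such a classifier is also a boosted ensemble of trees of depth one.

The problem has *precision* $p$ if every weight has the form $a2^e$ with integers $0\le a<2^p$ and $e\ge0$, as in floating-point arithmetic.

A *prefix* of length $j$ is a set $P\subseteq\{1,\dots,j\}$. Its *residual* is $r=\theta-w(P)$, and it is *live* if $0<r\le\sum_{l>j}w_l$. The *prefix tree* starts at the prefix of length zero. Each live prefix has two children, which skip or take the next feature. All other nodes are leaves, and a leaf is *accepting* if $r\le0$. A feature is *dominant* if its weight exceeds the total weight of all later features.

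**Lemma 1.**

1. Each explanation corresponds to a different leaf.
2. If the next feature $j$ is dominant, the only child that can be live is the one that takes $j$ exactly when $r>w_j$.
3. If $w_1\ge\dots\ge w_m$, the AXp's are the accepting leaves, there are at most $|\mathbb A|$ live prefixes of each length, and $N\le m|\mathbb A|+1$.

*Proof.* An AXp leads to an accepting leaf and, by minimality, equals its prefix. A maximal insufficient set leads to a non-accepting leaf and equals its prefix together with all later features. This proves (1).

For (2), if $r>w_j$ then skipping $j$ leaves a residual that exceeds all remaining weight. If $r\le w_j$, taking $j$ leaves a non-positive residual.

For (3), an accepting leaf becomes insufficient when its last feature is removed. That feature is its lightest, so the leaf is an AXp. A live prefix reaches an accepting leaf by always taking the next feature, and distinct prefixes of equal length reach distinct leaves. So there are at most $m|\mathbb A|$ internal nodes, and (1) bounds $N$. ∎

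### 2.4 The Complexity of Search

We use the hypotheses of Impagliazzo and Paturi (2001) for bounded-error randomized algorithms. ETH says that for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $2^{\delta n}\mathrm{poly}(n)$. SETH says that for each $\delta>0$ there is a $k$ for which $k$-SAT cannot be solved in time $2^{(1-\delta)n}\mathrm{poly}(n)$.

A *backtracking instance* is a list of Boolean circuits $B_1,\dots,B_\ell$. Its *nodes* are the bit strings $y$ of length at most $\ell$ such that $B_j(y_1,\dots,y_j)=1$ for all $j\le|y|$. The question is whether some node has length $\ell$.

We say that *backtracking has exponent $\gamma$* if a bounded-error algorithm, given an instance and an upper bound $U$ on its number of nodes, answers the question in time $U^\gamma\mathrm{poly}(|I|)$. Depth-first search has exponent 1.

## 3 Approximate Formal Feature Attribution

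Each lower bound hides a large cluster of AXp's behind a search problem. The cluster must be large enough to decide the attributions, and small enough to keep $N$ close to the size of the search. Section 3.1 fixes its size. Sections 3.2 and 3.3 treat linear classifiers, Section 3.4 decision trees, and Section 3.5 oracles.

### 3.1 Markers

Fix $0<\varepsilon<1/2$ and put $\eta=\varepsilon/3$. Our problems have $m_0$ *ordinary* features and $M\ge m_0/\eta$ *markers*. A problem is *low* if the average FFA of its markers is at most $\eta$. It is *high* if this average is at least $1-2\eta$.

**Lemma 2.** An estimate with error at most $1/2-\varepsilon$ has marker average below $1/2$ on a low problem and above $1/2$ on a high one.

*Proof.* Its marker average differs from the true one by at most $(1+\eta)(1/2-\varepsilon)<1/2-5\eta/2$. ∎

**Lemma 3.** Let $1\le s\le K$, $D=\lceil\log(K/\eta)\rceil$ and $M\ge D/\eta$. Some $d\in\{1,\dots,D\}$ satisfies

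$$K/\eta\le s\binom Md\le MK/\eta. \tag{1}$$

For this $d$, a problem is high if it has $s\binom Md$ AXp's with $M-d$ markers each and at most $K$ other AXp's.

*Proof.* We have $s\binom M0<K/\eta$ and $\binom MD\ge(M/D)^D\ge K/\eta$. Increasing $d$ by one multiplies $\binom Md$ by at most $M$. So the least $d$ that meets the lower bound in (1) also meets the upper bound. The marker average is then at least $(1-d/M)/(1+\eta)\ge1-2\eta$. ∎

### 3.2 Approximation for Linear Classifiers is Hard

A *program* has $h\ge2$ Boolean registers $z_0,\dots,z_{h-1}$, initially zero. It is a sequence of $L$ instructions of four kinds:

- $\mathrm{nand}(a,b,c)$ sets $z_c$ to $\neg(z_a\wedge z_b)$;
- $\mathrm{guess}(c)$ sets $z_c$ to either value;
- $\mathrm{test}(c)$ aborts if $z_c=1$;
- $\mathrm{clear}$ sets all registers to zero.

The last instruction is always clear. A *run* of length $t$ is an execution of the first $t$ instructions that does not abort. Let $T$ be the total number of runs of lengths $0,\dots,L$. Let $s$ be the number of *complete* runs, those of length $L$.

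**Lemma 4.** Given a program and integers $1\le d<M$, one can construct in time $\mathrm{poly}(L,h,M)$ a linear problem with the following properties.

1. It has at most $L(h+4)+1$ ordinary features, $M$ markers, and precision $\max(h,\lceil\log M\rceil)+12$.
2. Exactly $s\binom Md$ AXp's contain a marker. Each contains $M-d$ markers and displays the guesses of a complete run.
3. There are at most $(h+5)T+1$ other AXp's, and $N\le(h+5)T+1+(M+1)s\binom Md$.

*Proof.* The registers will be stored in the residual. Let $u_L$ be the least power of two that is at least $M$, and let $u_{t-1}=2^{h+7}u_t$. The register contents $Z=\sum_jz_j2^j$ after $t$ instructions are represented by the residual

$$u_t(64Z+26). \tag{2}$$

Accordingly, put $\theta=26u_0$.

*The weights.* Instruction $t$ contributes a block of features. Write $u=u_{t-1}$ and $u'=u_t$, so that $64\cdot2^hu'=u/2$. For $\mathrm{nand}(a,b,c)$ let $\alpha_j=[j=a]+[j=b]$, and for other instructions let $\alpha_j=0$. Let $\beta_j=0$ if the instruction overwrites $z_j$, and $\beta_j=1$ otherwise. The block consists of the following features, in this order.

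- **(a)** For $j=h-1,\dots,0$, a feature of weight $u(64\cdot2^j+8\alpha_j)-64\cdot2^j\beta_ju'$. For $\mathrm{test}(c)$, the feature with $j=c$ is omitted.
- **(b)** A feature of weight $16u-64\cdot2^cu'$ for $\mathrm{nand}(a,b,c)$, and of weight $16u$ otherwise.
- **(c)** A feature of weight $8u$.
- **(d)** A feature of weight $2u-26u'$. For $\mathrm{guess}(c)$, there is a second feature, of weight $2u-26u'-64\cdot2^cu'$.

After the last block come a *final feature* of weight $26u_L-(M-d)$ and $M$ markers of weight 1. The first block has a feature of weight above $63u_0$, so the full feature set is sufficient.

Feature $j$ in (a) has a weight that is a multiple of $64\cdot2^ju'$ and less than $2^{h+8}$ times that number. The weights in (b)–(d) are multiples of $u'$ and at most $2^{h+11}u'$. The final feature weighs less than $52M$. This proves (1).

*Dominance.* We claim that the total weight after block $t$ is at most $2^{h+7}u_t=u$. For $t=L$ it is $26u_L+d\le27u_L$. Block $t$ itself weighs at most

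$$u\bigl(64(2^h-1)+16\bigr)+16u+8u+4u=u(64\cdot2^h-20),$$

so the claim follows by downward induction on $t$.

Hence the total weight after (c) is at most $5u$, and after (b) it is at most $13u$. The total weight after position $j$ of (a) is at most

$$u\bigl(64(2^j-1)+16\bigr)+29u=u(64\cdot2^j-19). \tag{3}$$

Feature $j$ of (a) weighs at least $u(64\cdot2^j-1/4)$, and (b) weighs more than $15u$. Each feature in (d) weighs at least $3u/2$. Therefore all ordinary features are dominant, with the possible exception of the pairs in guess blocks. By Lemma 1(2), outside those pairs it suffices to follow the rule "take the feature exactly when the residual exceeds its weight".

*Simulation.* Suppose block $t$ is entered with residual $u(64Z+26)$. We claim that the residual just before position $j$ of (a) is

$$r=u\Bigl(64\sum_{l\le j}z_l2^l+8\lambda+2\Bigr)+64u'Z',\qquad \lambda=3-\sum_{l>j}\alpha_lz_l,\qquad Z'=\sum_{l>j}\beta_lz_l2^l. \tag{4}$$

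This holds for $j=h-1$. Note that always $\lambda\in\{1,2,3\}$ and $64u'Z'<u/2$.

If $z_j=1$, subtracting the weight of feature $j$ gives (4) for $j-1$. This is positive, so the feature is taken. If $z_j=0$, then $r<u(64\cdot2^j-37)$. The feature is skipped, and (4) again holds for $j-1$.

It remains to consider the omitted position of $\mathrm{test}(c)$. If $z_c=0$, equation (4) carries over. If $z_c=1$, then $r>64\cdot2^cu$, and by (3) the prefix is not live. This simulates the abort.

After (a), the residual is $u(8\lambda+2)+64u'Z'$. Feature (b) is taken exactly when $\lambda\ge2$. For a nand instruction this means $z_a+z_b\le1$, and taking the feature adds $2^c$ to $Z'$, as required. Feature (c) is then taken exactly when $\lambda$ is odd. The residual is now $2u+64u'Z'$, which lies in $[2u,5u/2)$.

If (d) has one feature, it is taken, and the residual becomes $u'(64Z'+26)$. If (d) has two, taking both makes the residual negative. Taking neither leaves a residual of at least $2u$, which exceeds all remaining weight. Taking exactly one gives $u'(64Z'+26)$ or $u'(64(Z'+2^c)+26)$, the two outcomes of the guess.

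By induction, every live prefix at the end of block $t$ belongs to a run of length $t$ and has residual (2). Conversely, every complete run gives a distinct prefix with residual $26u_L$. After the final feature is taken, its residual is $M-d$.

*Counting.* Each run of length $t-1$ accounts for at most $h+5$ internal nodes in block $t$. Each complete run accounts for one internal node at the final feature. Cut the prefix tree just before the markers. The resulting tree has at most $(h+5)T+1$ leaves, of which exactly $s$ are live.

Each of the other leaves accounts for at most one explanation, by Lemma 1(1), and none gives an AXp with a marker. A live leaf together with any $M-d$ markers has weight exactly $\theta$. All weights are positive, so this set is an AXp, and no other AXp extends the leaf. A maximal insufficient set that extends a live leaf has $M-d-1$ markers. Since $\binom M{d+1}\le M\binom Md$, properties (2) and (3) follow. ∎

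We can now turn a program into an approximation problem.

**Lemma 5.** Given a program and a bound $U$ with $T\le U\le2^{L+1}$, one can compute in polynomial time a list of linear problems and a number $N^*=U\,\mathrm{poly}(L,h)$ with the following properties. Each problem has precision at most $h+O(\log(L+h))$. If $s=0$, all the problems are low and have at most $N^*$ explanations. If $s\ge1$, some problem is high and has at most $N^*$ explanations.

*Proof.* Put $K=(h+5)U+1$, $D=\lceil\log(K/\eta)\rceil$ and $M=\lceil(L(h+4)+1+D)/\eta\rceil$. Apply Lemma 4 for $d=1,\dots,D$, and let $N^*=K+(M+1)MK/\eta$. If $s=0$, no AXp contains a marker and $N\le K$. Otherwise $1\le s\le K$, and the value of $d$ given by Lemma 3 has the required properties. ∎

**Theorem 1.** Assume randomized SETH, and fix $0<\varepsilon<1/2$ and $0<\delta<1$. No algorithm reaches error $1/2-\varepsilon$ on all linear problems in time

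$$\max(N,2^p)^{1-\delta}\,\mathrm{poly}(|I|).$$

In particular, none does so in time $N^{1-\delta}\mathrm{poly}(|I|)$.

*Proof.* Suppose such an algorithm exists. Given a $k$-CNF on $n$ variables, write a program that guesses the variables, evaluates each clause in $O(1)$ scratch registers, and aborts if a clause is false. It has $h=n+O(1)$, $L=\mathrm{poly}(n)$ and $T\le(L+1)2^n$. Lemma 5 gives problems for which both $N^*$ and $2^p$ are at most $2^n\mathrm{poly}(n)$.

Run the algorithm on each problem for the time that these bounds prescribe, and record whether the marker average exceeds $1/2$. Repeat $O(\log n)$ times per problem and take the majority. Declare the formula satisfiable if the majority is positive for some problem.

By Lemmas 2 and 5, the answer is correct with probability at least $2/3$. Problems with more than $N^*$ explanations occur only for satisfiable formulas, so the outcomes on them do no harm. The total time is $2^{(1-\delta)n}\mathrm{poly}(n)$ for every $k$, which contradicts SETH. ∎

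### 3.3 Anytime Approximation is Equivalent to Faster Backtracking

The reduction has a converse. For it we use hashing-based approximate counting (Stockmeyer 1985; Chakraborty, Meel, and Vardi 2013). The size of a set $S\subseteq\{0,1\}^m$ can be estimated within a factor $1\pm\xi$, with failure probability $\zeta$, in time $\mathrm{poly}(m,1/\xi,\log(1/\zeta))$. This requires only queries that ask whether some member of $S$ is accepted by a given circuit.

**Theorem 2.** For each rational $0<\gamma\le1$, the following are equivalent.

1. For some $\varepsilon>0$, an algorithm reaches error $1/2-\varepsilon$ on all linear problems in time $N^\gamma\mathrm{poly}(|I|)$.
2. Backtracking has exponent $\gamma$.
3. An algorithm, given a linear problem and $\xi>0$, estimates every attribution to within $\xi$ in time $N^\gamma\mathrm{poly}(|I|,1/\xi)$, with probability at least $2/3$.

*Proof.* Clearly (3) implies (1).

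Assume (1), with $\varepsilon<1/2$, and consider a backtracking instance with at most $U$ nodes. For $j=1,\dots,\ell$, let the program guess $y_j$, evaluate $B_j$ using one register per gate, and abort if the value is 0. The guesses in any run form a node or a one-bit extension of a node. Hence $T\le(L+1)(2U+1)$, and also $T\le2^{L+1}$. Apply Lemma 5 and decide as in the proof of Theorem 1. This takes time $U^\gamma\mathrm{poly}(|I|)$, which gives (2).

Assume (2), and sort the weights in decreasing order. By Lemma 1(3), a bit string extends to the indicator vector of an AXp exactly when it is a live prefix, or an accepting leaf followed by zeros. This polynomial-time test defines a backtracking instance with at most $(m+1)|\mathbb A|$ nodes, whose nodes of length $m$ are the AXp's. Conjoining a further circuit to the last test creates no new nodes.

So, given $U\ge N$, each query of the counting algorithm can be answered with small failure probability in time $U^\gamma\mathrm{poly}(|I|,1/\xi)$. Estimate $|\mathbb A|$, and the number of AXp's containing each feature, within a factor $1\pm\xi/3$. For $\xi\le1$, the ratios are within $\xi$ of the attributions.

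Since $N$ is unknown, try $U=1,2,4,\dots,2^m$ in turn, stopping each trial at its time bound. Hold the output of the latest finished trial. After amplification, all trials with $U\ge N$ are correct together with probability at least $2/3$. This gives (3). ∎

Circuit-SAT on $n$ inputs is a backtracking instance with fewer than $2^{n+1}$ nodes. So the bound $N^{1-\delta}$ in Theorem 1 needs less than SETH: it suffices that Circuit-SAT has no bounded-error algorithm with time $2^{(1-\delta)n}\mathrm{poly}(|I|)$.

For methods that repeatedly sample a "diverse" AXp, a non-uniform form of ETH suffices. Paturi and Pudlák (2010) proved the following. Suppose Circuit-SAT on $n$ inputs has polynomial-size probabilistic circuits with one-sided error and success probability $2^{-cn}$, for some $c<1$. Then 3-SAT has circuits of size $2^{O(n^\mu)}$ for some $\mu<1$.

**Corollary 1.** Fix $0<\delta<1$. Suppose a polynomial-time randomized procedure outputs an AXp of any linear problem, and hits each family containing at least half of the AXp's with probability at least $N^{-(1-\delta)}/\mathrm{poly}(|I|)$. Then 3-SAT has circuits of size $2^{O(n^\mu)}$ for some $\mu<1$.

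*Proof.* Apply Lemma 5, with $\varepsilon=1/4$, to a program that guesses the $n$ inputs of a circuit and evaluates it. Run the procedure on every problem in the list. In a high problem, most AXp's contain a marker, and each of these displays a satisfying assignment. So we find one with probability at least $2^{-(1-\delta)n}/\mathrm{poly}(|I|)$. Polynomially many repetitions remove the polynomial factor, and the cited theorem applies. ∎

### 3.4 Duality-Based Approximation is as Hard as Dualization

Suppose that all CXp's are given. Elbassioni, Gajjala, and Ray (2026) test whether a list of minimal hitting sets is complete, and otherwise return a hitting set that contains none of them. Their time bound is $N^{O(\sqrt{\log N/\log\log N})}\mathrm{poly}(m)$. Minimizing the returned set and repeating gives all AXp's, and hence exact FFA, within a bound of the same form.

Kobayashi, Kurita, and Wasa (2026) proved a matching lower bound for the test. That bound does not by itself apply to approximation, because one missing AXp hardly changes FFA. We give a self-contained reduction with the same parameters as theirs. What we add is the gap in the attributions.

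**Theorem 3.** Assume randomized ETH and fix $0<\varepsilon<1/2$. There is a $c>0$ such that no algorithm reaches error $1/2-\varepsilon$ for decision trees in time $N^{c\sqrt{\log N/\log\log N}}\mathrm{poly}(|I|)$. This holds even if the input includes all CXp's.

*Proof.* Randomized ETH implies the same hypothesis for 3-CNFs with at most one satisfying assignment (Calabro et al. 2008). Take such a formula, with $n$ variables and $O(n^3)$ clauses. Put

$$k=\lceil n^{1/3}(\log n)^{2/3}\rceil,\qquad e=\lceil k/\log n\rceil,\qquad B=n^{2/3}(\log n)^{1/3}.$$

Divide the variables into $b=\lceil n/k\rceil$ groups of size $k$, padding with variables fixed by unit clauses. A *symbol* is a feature $(t,\sigma)$, where $t$ is a group and $\sigma\in\{0,1\}^k$ is an assignment to it. There are $m_1=b2^k$ symbols. Put

$$K=(m_1^2+2)^e,\qquad D=\lceil\log(K/\eta)\rceil=O(B),\qquad J=\lceil e/\eta\rceil.$$

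We create three kinds of *rows*. Each row $r$ has a family $\mathcal G_r$ of feature sets.

- Each clause gives a row whose only set consists of the symbols that satisfy the clause.
- Each of $D$ *choice rows* has one set, consisting of two new ordinary features.
- Each of $J$ *marker rows* has $\lceil(m_1+2D)/\eta\rceil$ singleton sets, each consisting of a new marker.

Choose a prime $q\ge n$ with $q=\mathrm{poly}(n)$, large enough to identify the rows with distinct elements of $\mathbb F_q$. Since $q^e\ge2^k$, we can assign to the strings $\sigma$ distinct polynomials $P_\sigma$ over $\mathbb F_q$ of degree less than $e$. Let $\mathcal S$ consist of the sets

$$G\cup\{(t,\sigma):P_\sigma(r)\ne a_t\}$$

for all rows $r$, all $G\in\mathcal G_r$ and all $a\in\mathbb F_q^b$. Then $|\mathcal S|=2^{O(B)}$.

Let $\kappa(\mathbf x)=0$ exactly when the set of zeros of $\mathbf x$ belongs to $\mathcal S$. A decision tree with at most $m|\mathcal S|+1$ leaves computes $\kappa$. At the all-ones point, the CXp's are the minimal members of $\mathcal S$, and the AXp's are the minimal hitting sets of $\mathcal S$.

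A set $\mathcal X$ hits all the sets of row $r$ exactly when one of two conditions holds. Either it hits every member of $\mathcal G_r$, or it contains two symbols of one group whose polynomials differ at $r$. Indeed, if the second condition fails, some $a$ agrees with all the symbols in $\mathcal X$.

Consider an AXp that contains two symbols of one group. This pair takes care of all but at most $e-1$ rows. For each remaining row, the AXp contains one of at most $m_1^2+2$ witnesses: one or two symbols, one choice feature, or all the markers of that row. By minimality, it is the union of the pair and these witnesses. So there are at most $K$ such AXp's, and each contains at most a fraction $e/J\le\eta$ of the markers.

Any other AXp has at most one symbol per group, and its symbols satisfy every clause. If the formula is unsatisfiable, there is no such AXp and the problem is low. Otherwise, by uniqueness, the symbols spell out the whole satisfying assignment. The AXp also contains all markers and one feature from each choice row. There are exactly $2^D\ge K/\eta$ such AXp's, so the problem is high.

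In both cases $N$ and $|I|$ are $2^{O(B)}$. Since $B^{3/2}/\sqrt{\log B}=\Theta(n)$, Lemma 2 lets the assumed algorithm decide the formula in time $2^{O(cn)+o(n)}$. For small $c$, this contradicts ETH. ∎

### 3.5 No Switching Rule Gives an Oracle Guarantee

The enumerators of Yu, Farr, Ignatiev, and Stuckey (2023), as specified in their pseudo-code, access the classifier by asking whether a set is sufficient. They finish after $O(mN)$ such calls. We consider all algorithms with this yes/no access and unlimited other computation.

Call a set a *border set* if it is an AXp or the complement of a CXp. It is well known that exact identification must query all $N$ border sets (see Kurz 2014). The next theorem shows that approximation is hardly cheaper, in the neighborhood of every problem.

**Theorem 4.** Fix $0<\varepsilon<1/2$. Let $f$ be the sufficiency oracle of any problem with $m$ features and $N$ explanations, and let $f_0$ be $f$ with a suitable number $M=O(m)$ of ignored features added. For each border set $X$, there is a problem whose oracle $f_X$ differs from $f_0$ only on queries whose original features are exactly $X$. All these problems have at most $N\,\mathrm{poly}(m)$ explanations. An algorithm that has error at most $1/2-\varepsilon$ with probability $2/3$ on each of them makes at least $N/3$ calls on $f_0$ in expectation.

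*Proof.* The added features are the markers. Put $K=N+2m$ and $s=1$. Take $D$ and $d$ from Lemma 3, with $M=\lceil(m+D)/\eta\rceil$. For a set $S$ of original features and a set $R$ of markers, define

$$f_X(S\cup R)=\begin{cases}[\,|R|\ge M-d\,]&\text{if }S=X,\\ f(S)&\text{otherwise.}\end{cases}$$

Proper subsets of $X$ are insufficient for $f$, and proper supersets are sufficient. So $f_X$ is monotone. It is therefore the sufficiency oracle of the Boolean classifier $f_X$ at the all-ones point.

There are $\binom Md$ AXp's with $S=X$, and each has $M-d$ markers. Any other AXp has no markers, and is either an AXp of $f$ or $X$ plus one feature. Dually, there are at most $|\mathbb C|+m+\binom M{d+1}$ CXp's. By Lemma 3, $f_X$ is high and has at most $N\,\mathrm{poly}(m)$ explanations. The problem $f_0$ is low.

By Lemma 2, the marker average of the output exceeds $1/2$ with probability at least $2/3$ on $f_X$, and at most $1/3$ on $f_0$. With the same random bits, the two executions agree until a query with $S=X$. So on $f_0$ such a query is made with probability at least $1/3$. Summing over the $N$ border sets proves the theorem. ∎

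**Corollary 2.** Fix $0<\varepsilon<1/2$. With only a yes/no sufficiency oracle, error $1/2-\varepsilon$ requires $2^{\Omega(m)}$ calls, even for linear problems with $m$ features and weights $O(m^2)$.

*Proof.* Let $f(S)=[\,|S|>k\,]$ on $2k$ features, and use only the $\binom{2k}k$ border sets of size $k$. Give weight $(k+2)M$ to the members of $X$, weight $(k+1)M$ to the other original features, and weight 1 to the markers. Put $\theta=k(k+2)M+M-d$.

Any $k+1$ original features weigh at least $(k+1)^2M\ge\theta$. A set $S\ne X$ with $|S|\le k$ weighs at most $k(k+2)M<\theta$, even with all markers added. So this linear problem has oracle $f_X$, and the preceding proof gives $\binom{2k}k/3$ calls. ∎

## 4 Computing FFA for Linear Classifiers

This section gives the upper bound that matches Theorem 1, and then shows that the hard instances are unstable.

### 4.1 Exact Computation

The algorithm is the usual dynamic program for power indices (Matsui and Matsui 2000; Bolus 2011). What matters here is the number of states.

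**Theorem 5.** For linear problems of precision $p$, all attributions can be computed exactly in deterministic time $\min(|\mathbb A|,2^p)\,\mathrm{poly}(|I|)$.

*Proof.* Sort the weights in decreasing order. Build the prefix tree level by level, merging live prefixes that have the same length and residual. By Lemma 1(3), the AXp's correspond to the paths from the root to the accepting nodes of the resulting graph. Counting paths forwards and backwards gives their number, and the number that take each feature.

By Lemma 1(3), level $j$ has at most $|\mathbb A|$ live states. Also, each of $w_1,\dots,w_j$ is a multiple of a power of two larger than $w_j/2^p$. Let $g$ be the least of these powers. The live residuals at level $j\ge1$ lie in $\theta+g\mathbb Z$ and in the interval $(0,mw_j]$. So there are at most $m2^p+1$ of them. ∎

In particular, the problems of Corollary 2 take polynomial time once their weights are visible.

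### 4.2 Perturbed Thresholds

We now allow real weights and a random threshold, in the spirit of smoothed analysis (Beier and Vöcking 2006).

**Theorem 6.** Let the weights be arbitrary numbers in $[\mu,1]$, where $\mu>0$. Let $\theta\in(0,\sum_iw_i]$ be random, with density at most $\phi$. Given $0<\xi,\zeta<1$, a deterministic algorithm running in time $\mathrm{poly}(m,1/\mu,\phi,1/\xi,1/\zeta)$ estimates every attribution to within $\xi$, with probability at least $1-\zeta$ over $\theta$.

*Proof.* Put $\rho=\xi\zeta\mu/(10\phi m(m+1)^2)$. Since $\phi\ge1/m$, we have $\rho\le\mu/4$. Round the weights down, and the threshold up, to multiples of $\rho/m$. Rescale to integers and apply Theorem 5. If the rounded problem has no sufficient set, output anything.

Let $\nu(\theta,r)$ be the number of sets $S$ with $|w(S)-\theta|\le r$. Rounding changes the sufficiency of at most $\nu(\theta,\rho)$ sets. Whether $S$ is an AXp depends only on the sufficiency of $S$ and of the sets $S\setminus\{i\}$. So the family $\mathbb A'$ of AXp's of the rounded problem satisfies

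$$|\mathbb A\,\triangle\,\mathbb A'|\le(m+1)\,\nu(\theta,\rho). \tag{5}$$

Every weight is at least $\mu$, so a set whose weight is within $\mu/2$ of $\theta$ is a border set. Lemma 1(3) holds for real weights as well, and gives

$$\nu(\theta,\mu/2)\le N\le(m+1)|\mathbb A|. \tag{6}$$

Cover $[0,m]$ by at most $5m/\mu$ disjoint cells of length $\mu/4$. Let $c(S)$ be the number of sets whose weight lies in the same cell as $w(S)$. The event $|w(S)-\theta|\le\rho$ has probability at most $2\phi\rho$, and it implies $\nu(\theta,\mu/2)\ge c(S)$. With the convention $0/0=0$, we obtain

$$\mathbb E\left[\frac{\nu(\theta,\rho)}{\nu(\theta,\mu/2)}\right]\le2\phi\rho\sum_S\frac1{c(S)}\le\frac{10\phi\rho m}{\mu}=\frac{\xi\zeta}{(m+1)^2}.$$

By Markov's inequality, (5) and (6), we have $|\mathbb A\triangle\mathbb A'|\le\xi|\mathbb A|$ with probability at least $1-\zeta$. In that event $\mathbb A'$ is non-empty, and the uniform distributions on $\mathbb A$ and $\mathbb A'$ are within total variation distance $\xi$. So each attribution changes by at most $\xi$. ∎

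## 5 Conclusions

In the worst case, a non-trivial estimate of FFA costs about as much as listing every explanation. For linear classifiers, this holds under randomized SETH, and any polynomial saving would speed up all backtracking searches. For decision trees, it holds under randomized ETH, up to a constant factor in the exponent. For yes/no oracle algorithms, it holds unconditionally, up to a factor polynomial in the number of features.

These results do not contradict the fast convergence observed in experiments. They show that any proof of such convergence must use further properties of the model. For linear classifiers whose weights are visible, low precision suffices. So does a perturbed threshold together with polynomially related weights.

Two questions remain open. We do not know whether the bound $N^{1-\delta}$ can be ruled out under SETH when all CXp's have size two. We also do not know whether the smoothed guarantee extends to useful classes of boosted trees of depth greater than one.
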